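\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}_{s}}
\newcommand{\Lns}{\mathcal{L}_{ns}}

\begin{document}

\title{Two Sensors versus Three: The Limits of Decidable Opacity against Discrete-Time Intruders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Qiu and Yang proved that opacity of timed automata (TA) is decidable against an intruder whose sensor rounds timestamps to integers with an unknown threshold. We ask how far this extends when there are several sensors and the risk is measured by a probability. For $k$ sensors with independent uniform thresholds, let $D_k$ be the supremum, over secret behaviors, of the probability that the joint record excludes every non-secret behavior. Their notion is the case $D_1=0$. For rational $p$, we show that $D_k\le p$ is decidable if $k\le2$, and for every $k$ on TA with integer resets. For general TA it is undecidable for each $k\ge3$, already with $k$ clocks and one fixed $p$, although $D_k$ can be approximated to any precision. Whether $D_k<1$ is undecidable for each $k\ge2$. To prove this, we show that it is undecidable whether an automatic graph has arbitrarily large cliques.
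\end{abstract}

\section{Introduction}

A system is opaque if an intruder who watches it can never be sure that a secret behavior has occurred. For timed automata (TA) \cite{AD94} and an intruder who reads exact timestamps, Cassez \cite{Cassez} proved opacity undecidable. Later work has recovered decidability by restricting either the automaton or the intruder.

On the side of the automaton, opacity is decidable over discrete time \cite{An}, where it is EXPSPACE-complete \cite{Bright}. It is also decidable for one-clock TA without silent transitions \cite{Bright} and for TA with integer resets (IRTA) \cite{DQY}.

On the side of the intruder, Andr\'e \emph{et al.} \cite{Bright} bound the number of observations. Deng, Qiu and Yang \cite{DQY} let the intruder observe indefinitely, through a sensor that rounds every timestamp to an integer with an unknown threshold $\lambda\in[0,1)$. They prove that the resulting property, called CLTO-IDTP, is decidable for all TA. For a closely related observer, enforcing opacity by control is undecidable in general and decidable under restrictions on the controller \cite{Buffered}.

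The threshold of a sensor is the phase of its clock relative to the system. Unsynchronized sensors have different phases, and their records together say more than each says alone. We therefore give the intruder $k$ sensors with independent uniform thresholds, and study the worst-case probability $D_k(\A)$ that they disclose the secret of a TA $\A$. Disclosure probabilities are familiar from probabilistic systems \cite{BMS}; here the system is nondeterministic and only the sensors are random. CLTO-IDTP is the statement $D_1(\A)=0$, and it is compatible with $D_2(\A)=1$. Our results are as follows, with $p$ rational.
\begin{itemize}
\item Whether $D_k(\A)\le p$ is decidable if $k\le2$, if $\A$ is an IRTA, or if $p<k!/k^k$ (Theorem~\ref{th:alg}). For all $\A$ and $k$, the value can be approximated to any precision (Theorem~\ref{th:approx}).
\item For each $k\ge3$, whether $D_k(\A)\le 4.3659\,k!/k^k$ is undecidable (Theorem~\ref{th:three}). So two is the largest number of sensors for which all such bounds can be verified on all TA, and the range $p<k!/k^k$ is optimal up to a constant factor.
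\item For each $k\ge2$, whether $D_k(\A)<1$ is undecidable (Corollary~\ref{cor:one}). With two sensors, one can thus check any proposed bound $D_2(\A)\le p$, but cannot decide whether some $p<1$ works.
\end{itemize}
Both lower bounds hold for TA with $k$ clocks, constants $0$ and $1$, and one unobservable event, which disclose nothing to $k-1$ sensors.

The proofs interpret $D_k$ as a hypergraph Lagrangian. For two sensors the Motzkin--Straus theorem \cite{MS} applies. For three, we perturb a complete hypergraph so that its Lagrangian can be exceeded only on a large support. This strategy goes back to the non-jumps of Frankl and R\"odl \cite{FR}; see \cite{LP} for a recent spectral construction. Related undecidability results concern inequalities between graph densities \cite{HN} and comparisons of hypergraph Tur\'an densities \cite{LL}. Their inputs are finite graphs or hypergraphs, whereas we need a hypergraph whose edges are recognized by a finite automaton, and we construct it directly.

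The result on $D_k<1$ comes from a theorem on automatic graphs. For these graphs the existence of an infinite clique is decidable \cite{Rubin,KL}, and finite colorability was recently shown to be undecidable \cite{Color}. We prove that the existence of arbitrarily large finite cliques is undecidable (Theorem~\ref{th:clique}). We know of no earlier proof of this statement.

Section II fixes notation. Section III defines $D_k$ and treats the decidable cases. Section IV proves the lower bounds, and Section V lists what remains open.

\section{Preliminaries}

We write $[m:n]=\{m,\dots,n\}$, and $\operatorname{frac}(t)$ for the fractional part of $t$. A \emph{timed word} is a sequence $(\sigma_1,t_1)\cdots(\sigma_r,t_r)$ of events with real timestamps $0\le t_1\le\dots\le t_r$. It is \emph{integral} if all timestamps are integers.

\begin{definition}
A \emph{TA} $\A=(\Sigma,L,L_0,\mathcal C,\Delta)$ has finite sets of events, locations, initial locations, clocks and transitions. A transition $(l,\sigma,\phi,R,l')$ has a guard $\phi$, which is a conjunction of comparisons of clocks with natural numbers, and a set $R$ of clocks to reset. The TA is an \emph{IRTA} \cite{IRTA} if $\phi$ contains an equality whenever $R\neq\emptyset$.
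\end{definition}

Runs start in $L_0$ with all clocks at $0$ and are defined as usual \cite{AD94}. As in \cite{DQY}, every TA comes with observable events $\Sigma_o\subseteq\Sigma$, secret locations $L_s$ and non-secret locations $L_{ns}$, which need not cover $L$. Let $\Ls$ and $\Lns$ be the sets of timed words of runs ending in $L_s$ and $L_{ns}$, with unobservable events erased. We assume $\Ls\ne\emptyset$, since otherwise there is nothing to hide. \emph{Current-location timed opacity} (CLTO) means $\Ls\subseteq\Lns$.

A sensor with threshold $\lambda\in[0,1)$ records the time $t$ as
\[
t^\lambda=\lceil t-\lambda\rceil .
\]
It rounds down if $\operatorname{frac}(t)\le\lambda$ and up otherwise. Rounding all timestamps of $\omega$ gives the \emph{digitization} $\omega^\lambda$ \cite{HMP}. Let $S(\omega)=\{\omega^\lambda\mid\lambda\in[0,1)\}$, and extend $S$ to languages by union.

\begin{definition}[\cite{DQY}]
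$\A$ satisfies \emph{CLTO against intruders with discrete-time precision} (CLTO-IDTP) if $S(\Ls)\subseteq S(\Lns)$.
\end{definition}

The fractional parts of the timestamps of $\omega$ cut $[0,1)$ into intervals $[f,f')$, the \emph{cells} of $\omega$. Two thresholds give the same digitization exactly when they lie in the same cell. Every timestamp of $\omega^\lambda$ is non-increasing in $\lambda$.

A \emph{warp} is an increasing bijection $h$ of $\mathbb R_{\ge0}$ with $h(t+1)=h(t)+1$. It acts on timed words through their timestamps. A warp fixes the integers and preserves all comparisons between $t$ and $t'+n$ for $n\in\mathbb N$. Hence $\Ls$ and $\Lns$ are closed under warps, and
\begin{equation}\label{eq:warp}
h(\omega)^{h(\lambda)}=\omega^\lambda,\qquad S(h(\omega))=S(\omega).
\end{equation}

\begin{remark}
Definition 8 of \cite{DQY} also gives a second formulation, presented as equivalent: each $\omega\in\Ls$ has some $\omega'\in\Lns$ with $S(\omega)=S(\omega')$. That formulation is in fact CLTO itself. A warp $h$ that maps the cells of $\omega'$ onto those of $\omega$ gives $h(\omega')^\lambda=\omega^\lambda$ for all $\lambda$, and then $h(\omega')=\omega$ because $t=\int_0^1t^\lambda\,d\lambda$. We use the inclusion, which is the formulation treated by the algorithm of \cite{DQY}.
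\end{remark}

Besides the undecidability of the halting problem and of Post's correspondence problem, we use two known results.

\begin{proposition}[\cite{AD94}]\label{prop:region}
The event sequences of the runs of a TA that end in given locations form a regular language, and a finite automaton for it is computable.
\end{proposition}

\begin{proposition}[\cite{MS}]\label{prop:ms}
In a finite graph with clique number $c$, the maximum over all distributions of the probability that two independent samples are adjacent is $1-1/c$.
\end{proposition}

\section{Timed Opacity against Several Sensors}

This section defines the disclosure probability, shows how to approximate it, and gives an exact verification algorithm for three cases.

\subsection{The Disclosure Probability}

\begin{definition}
A set $T$ of integral timed words is \emph{explained} if $T\subseteq S(\omega')$ for some $\omega'\in\Lns$. The \emph{disclosure probability for $k$ sensors} is
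\[
D_k(\A)=\sup_{\omega\in\Ls}\Pr\big[\{\omega^{\lambda_1},\dots,\omega^{\lambda_k}\}\text{ is unexplained}\big],
\]
where $\lambda_1,\dots,\lambda_k$ are independent and uniform on $[0,1)$.
\end{definition}

Subsets of explained sets are explained, so $D_1\le D_2\le\cdots$. A warp can give the cells of $\omega$ any positive lengths with sum $1$. By \eqref{eq:warp} and continuity,
\begin{equation}\label{eq:lag}
D_k(\A)=\sup_{\omega,\nu}\Pr\big[\{u_1,\dots,u_k\}\text{ is unexplained}\big],
\end{equation}
where $\omega\in\Ls$, $\nu$ is any distribution on $S(\omega)$, and the $u_i$ are independent samples from $\nu$.

\begin{remark}
Telling the intruder the thresholds does not change $D_k$. Almost surely the $\lambda_i$ are positive and distinct. If $\omega'$ explains the records, choose distinct $\mu_i$ in the interiors of the corresponding cells of $\omega'$, ordered like the $\lambda_i$. A warp with $h(\mu_i)=\lambda_i$ gives a non-secret word with the same records at the same thresholds.
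\end{remark}

We encode several digitizations as a single word. An \emph{$m$-grid word} is a timed word $w$ with timestamps in $\frac1m\mathbb N$. Its \emph{code} is
\[
\checkmark^{mt_1}\sigma_1\checkmark^{m(t_2-t_1)}\sigma_2\cdots\checkmark^{m(t_r-t_{r-1})}\sigma_r ,
\]
where the new letter $\checkmark$ is called a tick. Put $w[j]=w^{(j-1)/m}$, so that $S(w)=\{w[1],\dots,w[m]\}$.

For $\lambda_1\le\dots\le\lambda_m$, the \emph{mean} of $\omega^{\lambda_1},\dots,\omega^{\lambda_m}$ is obtained by averaging timestamps. It is an $m$-grid word $w$ with $w[j]=\omega^{\lambda_j}$. Indeed, a time $t$ that is rounded up by exactly the first $i$ thresholds has mean $\lfloor t\rfloor+i/m$, and the threshold $(j-1)/m$ sends this to $\lfloor t\rfloor+1$ if $j\le i$ and to $\lfloor t\rfloor$ otherwise. Every $m$-grid word $w$ is the mean of $w[1],\dots,w[m]$. So the means of $m$ digitizations of a word of $\mathcal L$ form the set
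\[
B_m(\mathcal L)=\{m\text{-grid }w\mid S(w)\subseteq S(\omega)\text{ for some }\omega\in\mathcal L\}.
\]
The next lemma uses the standard device of composing a TA with digital clocks; see, e.g., \cite{ACT}.

\begin{lemma}\label{lem:reg}
The codes of $B_m(\Ls)$ and of $B_m(\Lns)$ form effectively regular languages.
\end{lemma}
\begin{IEEEproof}
The integer $t^\lambda$ counts the points of $\lambda+\mathbb N$ strictly below $t$. So in the code of a mean, an event at time $t$ is preceded by one tick for each $i$ and each point of $\lambda_i+\mathbb N$ below $t$.

For each $i\in[1:m]$, add to $\A$ a clock $y_i$, a flag that is initially unset, and a tick transition that resets $y_i$ and sets the flag. Its guard is $y_i<1$ if the flag is unset and $y_i=1$ otherwise. To every original transition add, for each $i$, the guard $y_i<1$ if flag $i$ is unset and $0<y_i\le1$ otherwise.

Let $\lambda_i$ be the time of the first tick of index $i$. If there is none, take any $\lambda_i<1$ that is at least the time of every original transition. The added guards hold at time $t$ exactly when, for each $i$, the ticks of index $i$ taken so far are the points of $\lambda_i+\mathbb N$ below $t$. Now apply Proposition~\ref{prop:region}, erase the unobservable events of $\A$, and delete trailing ticks.
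\end{IEEEproof}

The \emph{pattern} of an $m$-grid word $w$ is the family of nonempty $I\subseteq[1:m]$ for which $\{w[j]\mid j\in I\}$ is explained. Let $\mathcal K_m$ be the finite set of patterns of words in $B_m(\Ls)$.

\begin{lemma}\label{lem:pat}
$\mathcal K_m$ is computable from $\A$ and $m$.
\end{lemma}
\begin{IEEEproof}
The set $I$ belongs to the pattern of $w$ if and only if the mean of $(w[j])_{j\in I}$ lies in $B_{|I|}(\Lns)$. The number of $i\in[1:mt]$ with $i\equiv j\pmod m$ is $t^{(j-1)/m}$. So the code of this mean is obtained from the code of $w$ by keeping only those ticks whose ordinal number is congruent modulo $m$ to an element of $I$. This is a finite-state operation. By Lemma~\ref{lem:reg} and Boolean closure, the codes of the words in $B_m(\Ls)$ with a given pattern form an effectively regular language, which we test for emptiness.
\end{IEEEproof}

We can therefore compute the rational numbers
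\[
V_{k,m}=\max_{K\in\mathcal K_m}\Pr\big[\{j_1,\dots,j_k\}\notin K\big],
\]
where $j_1,\dots,j_k$ are independent and uniform on $[1:m]$.

\begin{theorem}\label{th:approx}
For every TA $\A$ and all $k,m\ge1$,
\[
V_{k,m}\le D_k(\A)\le V_{k,m}+\frac{k(k-1)}{2m}.
\]
Moreover, $D_k(\A)=0$ if $V_{k,k}=0$, and $D_k(\A)\ge k!/k^k$ otherwise. In particular, $D_1(\A)$ is $0$ if $\A$ satisfies CLTO-IDTP and $1$ if it does not.
\end{theorem}
\begin{IEEEproof}
The lower bound follows from \eqref{eq:lag}, with $\nu$ the distribution of $w[j]$ for uniform $j$.

For the upper bound, fix $\omega\in\Ls$. Draw $m$ independent uniform thresholds, and then select $k$ of them uniformly with replacement. Whatever the $m$ thresholds are, the selected digitizations are unexplained with probability at most $V_{k,m}$. With probability at least $1-k(k-1)/(2m)$ no index is selected twice, and conditioned on this, the selected thresholds are independent and uniform.

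If every set of at most $k$ digitizations of a secret word is explained, then $D_k=V_{k,k}=0$. Otherwise some pattern in $\mathcal K_k$ omits $[1:k]$, so $V_{k,k}\ge k!/k^k$. For $k=1$ the first alternative is CLTO-IDTP.
\end{IEEEproof}

\subsection{Exact Verification for Two Sensors and for IRTA}

Two distinct integral words \emph{conflict} if together they form an unexplained set. Let $c(\A)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of sets of pairwise conflicting digitizations of one secret word. We read $1/\infty$ as $0$.

\begin{theorem}\label{th:formula}
Let $\A$ satisfy CLTO-IDTP. Then $D_2(\A)=1-1/c(\A)$. If $\A$ is also an IRTA, then $D_k(\A)=1-1/c(\A)^{k-1}$ for every $k\ge2$.
\end{theorem}
\begin{IEEEproof}
The first statement is \eqref{eq:lag} together with Proposition~\ref{prop:ms}, applied to the conflict graph on each $S(\omega)$. Uniform distributions on pairwise conflicting sets give $D_k\ge1-1/c(\A)^{k-1}$. It remains to prove the reverse inequality for IRTA.

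By induction along a run, an IRTA resets clocks only at integer times. Its guards therefore do not distinguish times within an interval $(n,n+1)$. So a word stays in $\Lns$ if its timestamps are moved within such intervals and remain non-decreasing. Unobservable events can be moved to the time of a neighboring observable event in the same interval, if there is one.

We claim that if $\lambda<\lambda'$ and $\{\omega^\lambda,\omega^{\lambda'}\}$ is explained, then so is $\{\omega^\theta\mid\lambda\le\theta\le\lambda'\}$. This is clear if $\omega^\lambda=\omega^{\lambda'}$. Otherwise these words are the digitizations of some $\omega'\in\Lns$ at thresholds $\mu<\mu'$. The events on which they differ are those that lie in some $(n+\lambda,n+\lambda']$ in $\omega$. They are also the events that lie in $(n+\mu,n+\mu']$ in $\omega'$, with the same $n$. Fix an increasing bijection $g:[\lambda,\lambda']\to[\mu,\mu']$. In $\omega'$, move each such event to $n+g(\operatorname{frac}(t))$, where $t$ is its timestamp in $\omega$. The result is in $\Lns$, and its digitization at $g(\theta)$ is $\omega^\theta$. This proves the claim.

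For $\omega\in\Ls$, list $S(\omega)$ in the order of the cells. Cut the list greedily from the left into maximal explained segments, which is possible because singletons are explained. By the claim and maximality, the first elements of the segments conflict pairwise. So there are $r\le c(\A)$ segments. If $\nu$ gives them masses $a_1,\dots,a_r$, then $k$ samples are explained with probability at least $\sum_i a_i^k\ge r^{1-k}$.
\end{IEEEproof}

\begin{algorithm}[h]
\caption{Verification of $D_k(\A)\le p$}\label{alg}
\textbf{Input}: A TA $\A$, an integer $k\ge1$ and a rational $p\in[0,1)$, where $k\le2$, or $\A$ is an IRTA, or $p<k!/k^k$.
\begin{algorithmic}[1]
\STATE If $p<k!/k^k$, return YES when $V_{k,k}=0$ and NO otherwise.
\STATE If $V_{1,1}=1$, return NO.
\STATE Let $m$ be the largest positive integer with $1-m^{1-k}\le p$.
\STATE If some $K\in\mathcal K_{m+1}$ contains no two-element set, return NO. Otherwise return YES.
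\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
For rational $p$, whether $D_k(\A)\le p$ is decidable if $k\le2$, if $\A$ is an IRTA, or if $p<k!/k^k$.
\end{theorem}
\begin{IEEEproof}
The question is trivial unless $p\in[0,1)$, and then we run Algorithm~\ref{alg}. Step 1 is justified by Theorem~\ref{th:approx} and covers $k=1$. In Step 2, $V_{1,1}=1$ gives $D_k=1$. After Step 2, $\A$ satisfies CLTO-IDTP, so Theorem~\ref{th:formula} shows that $D_k>p$ if and only if $c(\A)\ge m+1$. Since singletons are explained, $\{i,j\}$ with $i\neq j$ is missing from the pattern of $w\in B_{m+1}(\Ls)$ exactly when $w[i]$ and $w[j]$ are distinct and conflict. So Step 4 tests whether $c(\A)\ge m+1$.
\end{IEEEproof}

\begin{example}
Take one clock $x$ that is never reset. A secret branch emits $r$ events $a$, each under the guard $0<x<1$. A non-secret branch emits $r$ events $a$, each at $x=0$ or at $x=1$. A secret word with distinct timestamps has the $r+1$ digitizations $(a,0)^i(a,1)^{r-i}$. Each is a non-secret word, so $D_1=0$. Non-secret words have only one digitization, so any two of these conflict, and $D_2=r/(r+1)$. If both branches may emit any number of events, then $D_1=0$ and $D_2=1$.
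\end{example}

\section{Lower Bounds for Two and Three Sensors}

We first show that TA can realize any hypergraph whose edges are recognized by a finite automaton. The two lower bounds then become statements about hypergraphs.

\subsection{From Hypergraphs to Timed Automata}

\begin{definition}
A \emph{regular $k$-graph} over an alphabet $\Gamma$ is a family $H$ of \emph{edges}, each a set of $k$ distinct nonempty words of equal length. We require that the tuples $(g_1,\dots,g_k)$ with $\{g_1,\dots,g_k\}\in H$, read as words over $\Gamma^k$, form a regular language, given by a finite automaton. The \emph{Lagrangian} $\pi(H)$ is the supremum, over finitely supported distributions on $\Gamma^*$, of the probability that $k$ independent samples form an edge.
\end{definition}

Regular $2$-graphs are the undirected, loop-free, length-preserving automatic graphs. Since no edge mixes lengths, distributions on words of a single length suffice in the definition of $\pi(H)$.

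\begin{lemma}\label{lem:real}
From a regular $k$-graph $H$ with $k\ge2$, one can construct a TA $\A_H$ with $k$ clocks, constants $0$ and $1$, and one unobservable event, such that $D_{k-1}(\A_H)=0$ and $D_k(\A_H)=\pi(H)$.
\end{lemma}
\begin{IEEEproof}
\emph{Decoding.} Let $u$ be an integral word over $\Gamma$. If its set of timestamps is $[0:n]$ with $n\ge1$, let $d(u)\in\Gamma^n$ list the last event with timestamp $i$, for $i=0,\dots,n-1$. Otherwise let $d(u)$ be the empty word. Let $G$ be the set of $k$-grid words $w$ with $d(S(w))\notin H$.

The codes of $G$ form a regular language. Indeed, the ticks numbered $j,j+k,j+2k,\dots$ cut the events into the blocks that have timestamps $0,1,2,\dots$ in $w[j]$. The words $d(w[j])$ are nonempty and of equal length exactly when no block is empty, for any $j$, and the number of ticks is a positive multiple of $k$. In that case, record at each tick the most recent event. Successive groups of $k$ ticks then spell $(d(w[1]),\dots,d(w[k]))$ as a word over $\Gamma^k$, on which we run the automaton for $H$.

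\emph{The automaton.} The events of $\Gamma$ are observable and $\checkmark$ is not. The TA $\A_H$ has two disjoint parts, each with an initial location. The first is one secret location with an unguarded loop for every event of $\Gamma$. Thus $\Ls$ contains all timed words over $\Gamma$.

The second part runs a finite automaton for the codes of $G$, and its locations with an accepting state are the non-secret ones. It has clocks $x_0,\dots,x_{k-1}$, and it stores $j\bmod k$ and $\min(j,k)$, where $j$ counts the ticks. The $j$-th tick resets $x_{j\bmod k}$. Its guard is $x_{j-1}>0\wedge x_0<1$ if $j<k$, and $x_{j\bmod k}=1$ otherwise. After $j\ge0$ ticks, an event of $\Gamma$ has the guard $x_{j\bmod k}=0$.

The first $k-1$ ticks occur at arbitrary increasing times in $(0,1)$, and the $k$-th at time $1$. The schedule then repeats with period $1$. So the $j$-th tick occurs at $h(j/k)$ for an arbitrary warp $h$, and
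\[
\Lns=\{h(w)\mid w\in G,\ h\text{ a warp}\}.
\]

\emph{Explained sets.} Let $T=\{\omega^{\lambda_1},\dots,\omega^{\lambda_k}\}$. If $d(T)\notin H$, then the mean of these $k$ words lies in $G$ and explains $T$. If $d(T)\in H$, then $|T|=k$. A $k$-grid word $w$ with $T\subseteq S(w)$ then has $S(w)=T$, so $w\notin G$. By \eqref{eq:warp}, $T$ is therefore unexplained if and only if $d(T)\in H$. This gives $D_{k-1}=0$ and $D_k\le\pi(H)$.

Conversely, let words $g_1,\dots,g_r\in\Gamma^n$ have positive probabilities $a_1,\dots,a_r$ with sum $1$, and put $f_i=a_1+\dots+a_{i-1}$. Let $\omega$ contain the letters of each $g_i$ at the times $f_i,1+f_i,\dots,n-1+f_i$, and one more event at time $n$. Then $d(\omega^\lambda)=g_i$ for $\lambda\in[f_i,f_i+a_i)$. Hence $D_k\ge\pi(H)$.
\end{IEEEproof}

\subsection{A Fixed Bound for Three or More Sensors}

\begin{theorem}\label{th:three}
Fix $k\ge3$ and let $p_k=4.3659\,k!/k^k$, so that $p_3=0.9702$. Whether $D_k(\A)\le p_k$ is undecidable, even for TA with $k$ clocks, constants $0$ and $1$, one unobservable event, and $D_{k-1}(\A)=0$.
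\end{theorem}

We build a $3$-graph in which unequal weights on consecutive configurations of a machine incur a penalty, and one extra edge gives a small reward. If the machine halts, its computation closes into a cycle, and constant weights collect the reward without penalty. Otherwise the configurations lie on paths, and the reward cannot make up for the losses. The first lemma is the usual passage to a reversible machine by recording its history \cite{Bennett}.

\begin{lemma}\label{lem:cycle}
From a deterministic Turing machine $\mathcal M$, one can construct an alphabet $\Lambda$, a length-preserving partial injection $F$ on $\Lambda^*$ whose graph is regular over $\Lambda^2$, and a regular set $\{o_1,o_2,\dots\}$ with $o_n\in\Lambda^n$, such that $\mathcal M$ halts on the blank tape if and only if some $o_n$ is periodic under $F$.
\end{lemma}
\begin{IEEEproof}
Assume a one-way infinite tape. A \emph{record} of length $n$ has two tracks: a configuration on $n$ cells, and a list of at most $n$ transitions padded with blanks. Let $f$ perform one step and append the transition used to the list. It is undefined if the configuration is halting or a track would overflow. The graph of $f$ is regular, and $f$ is injective because the last listed transition can be undone. The initial record $\iota_n$ has an empty list and is outside the range of $f$.

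Attach a sign to every record. Put $F(C,+)=(f(C),+)$ and $F(f(C),-)=(C,-)$ whenever $f(C)$ is defined. Put $F(C,+)=(C,-)$ for halting $C$, and $F(\iota_n,-)=(\iota_n,+)$. These four rules have disjoint domains and disjoint ranges. The word $o_n=(\iota_n,+)$ is periodic exactly when the $f$-orbit of $\iota_n$ reaches a halting configuration.
\end{IEEEproof}

The second lemma is a discrete inequality of Nash type.

\begin{lemma}\label{lem:nash}
Let $a_0,\dots,a_{r+1}\ge0$ with $a_0=a_{r+1}=0$. Put $s=\sum_ia_i$ and $E=\sum_i(a_{i+1}-a_i)^2$. Then $(\max_i a_i)^3\le sE$.
\end{lemma}
\begin{IEEEproof}
With $a=\max_i a_i$, the Cauchy--Schwarz inequality gives
\[
2a^2\le\sum_i|a_{i+1}^2-a_i^2|\le\Big(4E\sum_ia_i^2\Big)^{1/2}\le2\sqrt{Eas}.
\]
Squaring yields the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:three}]
By Lemma~\ref{lem:real}, it suffices to construct a regular $k$-graph $H$ such that $\pi(H)>p_k$ if and only if $\mathcal M$ halts. We begin with $k=3$.

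\emph{Construction.} For each $n\ge1$, the vertices of length $n$ form $100$ classes: the singletons $\{z_1\},\dots,\{z_{98}\}$ and
\[
X=\Lambda^n\times[1:3]\times\{0\},\quad Y=\Lambda^n\times[1:3]\times\{1\}.
\]
Each $z_j$ is encoded as the $n$-th power of a fresh letter, and tags are written into every letter. Define two matchings between $X$ and $Y$. The matching $M_1$ joins $(g,i,0)$ to $(g,i,1)$, and $M_2$ joins $(g,i,1)$ to $(F(g),i,0)$ whenever $F(g)$ is defined. Let $v_i=(o_n,i,0)$. The components of $v_1,v_2,v_3$ in $M_1\cup M_2$ are disjoint. They are cycles if $o_n$ is periodic, and paths otherwise. The edges of $H$ are:
\begin{enumerate}
\item all triples from three different classes, except the triples $\{x,y,z_j\}$ with $j\in\{1,2\}$, $x\in X$, $y\in Y$ and $xy\notin M_j$;
\item all $\{v,v',z_j\}$ with $j\in\{1,2\}$ and $v\neq v'$ both in $X$ or both in $Y$;
\item the triple $\{v_1,v_2,v_3\}$.
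\end{enumerate}
By Lemma~\ref{lem:cycle}, $H$ is regular.

\emph{The edge probability.} Let $\nu$ be a distribution on the vertices of length $n$, and let $P$ be the probability that three samples form an edge. Write
\begin{gather*}
\xi=\nu(X),\quad\eta=\nu(Y),\quad q_j=\nu(z_j),\\
s=\xi+\eta,\quad t=q_1+q_2,\quad\gamma=1-s-t,\\
b=6\,\nu(v_1)\nu(v_2)\nu(v_3)\le\tfrac29s^3 .
\end{gather*}
For $j\in\{1,2\}$ put
\[
E_j=\sum_{v\in X\cup Y}\nu(v)^2-2\sum_{xy\in M_j}\nu(x)\nu(y).
\]
This is the sum of $(\nu(x)-\nu(y))^2$ over $xy\in M_j$ and of $\nu(v)^2$ over the vertices of $X\cup Y$ unmatched by $M_j$. Let $e_3$ be the third elementary symmetric polynomial, and let $q=(q_1,\dots,q_{98})$.

All triples from different classes together contribute $6e_3(\xi,\eta,q)$. For $j\in\{1,2\}$, the exceptions in 1) remove $6q_j(\xi\eta-\sum_{M_j}\nu(x)\nu(y))$, and 2) adds $3q_j(\xi^2+\eta^2-\sum_{X\cup Y}\nu(v)^2)$. The net change is $3q_j((\xi-\eta)^2-E_j)$. Using $\xi\eta=s^2/4-(\xi-\eta)^2/4$, we obtain
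\begin{equation}\label{eq:P}
\begin{split}
P={}&6e_3(\tfrac s2,\tfrac s2,q)+\tfrac32(t-\gamma)(\xi-\eta)^2\\
&-3(q_1E_1+q_2E_2)+b .
\end{split}
\end{equation}
By Maclaurin's inequality, on $100$ non-negative numbers with sum $1$, the maximum of $6e_3$ is $0.99\cdot0.98=p_3$, attained when all are equal.

\emph{Suppose $\mathcal M$ halts.} Choose $n$ with $o_n$ periodic. Put $q_j=1/100$ for all $j$, and spread the remaining mass uniformly over the three cycles. Then $\xi=\eta=1/100$ and $E_1=E_2=0$. So $P=p_3+b>p_3$.

\emph{Suppose $\mathcal M$ does not halt.} We show $P\le p_3$ for all $n$ and $\nu$. The only edge inside $X\cup Y$ is 3), so $1-P\ge s^3-b\ge\frac79s^3$. A repeated sample prevents an edge, so $1-P\ge q_1^2+q_2^2\ge t^2/2$. If $s>0.35$ or $t>0.3$, these give $1-P>0.033>1-p_3$. Assume therefore that $s\le0.35$ and $t\le0.3$. Then $\gamma>t$, and the second term of \eqref{eq:P} is at most $0$.

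\emph{Case 1: $\min(q_1,q_2)\ge2s/9$.} Apply Lemma~\ref{lem:nash} to the weights along the path through $v_i$, with a zero added at each end. This gives $\nu(v_i)^3\le s^{(i)}E^{(i)}$, where $\sum_is^{(i)}\le s$. Each end of a path is unmatched by $M_1$ or by $M_2$, so $\sum_iE^{(i)}\le E_1+E_2$. The inequality of arithmetic and geometric means gives
\[
b\le6\cdot\frac s3\cdot\frac{E_1+E_2}3\le3(q_1E_1+q_2E_2).
\]
Thus $P\le p_3$ by \eqref{eq:P}.

\emph{Case 2: $q_j<2s/9$ for some $j\in\{1,2\}$.} Replace the three arguments $s/2,s/2,q_j$ of $e_3$ by their average. Their sum is unchanged, their product does not decrease, and the sum of their pairwise products grows by $(s/2-q_j)^2/3$. The other arguments have sum $1-s-q_j>0.57$. The new value of $6e_3$ is still at most $p_3$, so
\[
p_3-6e_3(\tfrac s2,\tfrac s2,q)\ge2\cdot0.57\,(\tfrac{5s}{18})^2\ge0.08s^2\ge\tfrac29s^3\ge b .
\]
Again $P\le p_3$. This settles $k=3$.

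\emph{More sensors.} For $k>3$, take $k-3$ new vertices of each length and add them to every edge of that length. Suppose they have masses $a_1,\dots,a_{k-3}$, and the old vertices have total mass $\rho$ and conditional edge probability $P$. The new edge probability is $\frac{k!}{6}a_1\cdots a_{k-3}\,\rho^3P$. The maximum of $a_1\cdots a_{k-3}(\rho/3)^3$ is $k^{-k}$. So the Lagrangian is multiplied by $\frac92k!/k^k=p_k/p_3$.
\end{IEEEproof}

\subsection{The Existence of a Bound for Two Sensors}

For a TA that satisfies CLTO-IDTP, Theorem~\ref{th:formula} shows that $D_2<1$ exactly when the cliques of the conflict graphs are bounded. We now prove that this is undecidable.

\begin{theorem}\label{th:clique}
It is undecidable whether a regular $2$-graph has arbitrarily large cliques.
\end{theorem}

The obstacle is that subsets of cliques are cliques, so we cannot require a clique to contain all the cells of a computation. Instead, we force a clique to enumerate all labeled paths on its own elements, and to certify that none of them solves an instance of Post's problem.

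A \emph{program} has a finite set of binary relation symbols and three sentences $\mathit{Init}$, $\mathit{Step}$ and $\mathit{Fin}$. Each has the form $\forall x\forall y\forall z\,\psi$ with $\psi$ quantifier-free, and may use equality. $\mathit{Step}$ may also use primed copies of the symbols. An \emph{execution} on a finite set $X$ is a sequence $Z_0,\dots,Z_r$ of structures on $X$, with $r\ge1$. Here $Z_0$ satisfies $\mathit{Init}$, $Z_r$ satisfies $\mathit{Fin}$, and each \emph{double structure} $(Z_{i-1},Z_i)$ satisfies $\mathit{Step}$, with $Z_i$ interpreting the primed symbols.

\begin{lemma}\label{lem:prog}
From a program one can construct a regular $2$-graph that, for every $m\ge2$, has an $m$-clique if and only if the program has an execution on $m$ elements.
\end{lemma}
\begin{IEEEproof}
The \emph{type} of a pair of possibly equal elements of a double structure is the set of atomic formulas in two variables that it satisfies. The alphabet consists of all types and a separator $\#$. Two words $g,g'$ of equal length are adjacent if the following hold.
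\begin{enumerate}
\item Both end in $\#$ and have $\#$ at the same positions, which cut them into blocks.
\item In every block, each word has exactly one letter that asserts equality, at its \emph{own position}. The two own positions differ.
\item For every block there is a double structure $N_{gg'}$ on $\{g,g'\}$ with this property. For each position of the block, it has an extension to a set $\{x,g,g'\}$, possibly with $x\in\{g,g'\}$, in which the two letters at that position are the types of $(x,g)$ and $(x,g')$. The extension satisfies $\mathit{Step}$. In the first block its unprimed half satisfies $\mathit{Init}$, and in the last block its primed half satisfies $\mathit{Fin}$.
\item The primed half of $N_{gg'}$ in each block equals the unprimed half in the next.
\end{enumerate}
The structure $N_{gg'}$ is determined by the letter of $g'$ at the own position of $g$. A finite automaton can check these conditions by guessing $N_{gg'}$ at the start of each block.

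Given an execution on $[1:m]$, assign to $y$ the word whose $i$-th block lists the types of $(1,y),\dots,(m,y)$ in $(Z_{i-1},Z_i)$. Universal sentences pass to substructures, so these words form an $m$-clique.

Conversely, let $X$ be an $m$-clique and fix a block. The restriction of $N_{gg'}$ to $\{g\}$ is given by the letter of $g$ at its own position, so it does not depend on $g'$. As all relations are binary, the $N_{gg'}$ glue to a double structure $N$ on $X$. For distinct $x,g,g'\in X$, the letters of $g$ and $g'$ at the own position of $x$ are the types of $(x,g)$ and $(x,g')$ in $N$. So the extension that 3) provides at this position is isomorphic to the restriction of $N$ to $\{x,g,g'\}$. Thus all substructures of $N$ with at most three elements satisfy the sentences required in this block, and hence so does $N$. By 4), the structures of successive blocks form an execution.
\end{IEEEproof}

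The enumeration adapts a classical fact about the Towers of Hanoi: if only moves between adjacent pegs are allowed, a transfer between the outer pegs visits every position \cite[Ch.~1]{GKP}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:clique}]
Let $\mathcal T$ be a finite two-tape automaton with initial state $q_0$, whose transitions read $(a,\epsilon)$ or $(\epsilon,a)$ with $a\in\{1,2\}$. It is undecidable whether $\mathcal T$ accepts some pair $(v,v)$. This includes Post's problem \cite{Post}, since for morphisms $\varphi,\psi$ into $\{1,2\}^*$, such an automaton accepts $\{(\varphi(u),\psi(u))\mid u\ne\epsilon\}$.

\emph{The program.} A structure has a relation $<$, a matrix $W:X\times X\to[0:3]$ coded by two relations, and a relation $R_q$ for each state $q$ of $\mathcal T$. For $a\in\{1,2\}$, write $x\xrightarrow{a}y$ if $x<y$ and $W(x,y)=a$. The structure is \emph{legal} if $<$ is a strict linear order and:
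\begin{itemize}
\item[(a)] every row $W(x,\cdot)$ has at most one entry in $\{1,2\}$;
\item[(b)] $R_{q_0}(x,x)$ always holds, and $R_q(x,x)$ never holds for accepting $q$;
\item[(c)] for a transition $(q,(a,\epsilon),q')$, $R_q(x,y)$ and $x\xrightarrow{a}z$ imply $R_{q'}(z,y)$; for a transition $(q,(\epsilon,a),q')$, $R_q(x,y)$ and $y\xrightarrow{a}z$ imply $R_{q'}(x,z)$.
\end{itemize}
$\mathit{Init}$ says $W\equiv0$ and $\mathit{Fin}$ says $W\equiv3$. $\mathit{Step}$ says that both structures are legal and have the same order, that every entry changes by at most $1$, and:
\begin{itemize}
\item[(d)] if an entry of row $x$ changes between $1$ and $2$, then all rows $x'<x$ are constantly $3$ before and after the step; if it makes any other change, they are constantly $0$ before and after the step.
\end{itemize}
Only (d) seems to need a fourth variable. To avoid it, add symbols $Q_0$ and $Q_3$. Require that a change in row $x$ implies $Q'_e(x,x)$ for the constant $e$ that (d) demands, and that $Q'_e(x,x)$ and $y<x$ imply $W(y,z)=W'(y,z)=e$. Below we identify $X$ with $[1:m]$ in its order.

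\emph{Suppose $\mathcal T$ accepts no pair $(v,v)$.} Every matrix satisfying (a) extends to a legal structure. Let $R_q(x,y)$ hold if some $z$ has paths to $x$ and to $y$ whose pair of labels takes $\mathcal T$ from $q_0$ to $q$. Then (c) and the first half of (b) hold. The arrows form an acyclic graph of out-degree at most one, so any two paths from $z$ to $x$ coincide. This gives the second half of (b).

We show by induction on $j$ that the first $j$ rows can be moved from all $0$ to all $3$, and hence back, by unit changes obeying (a) and (d), without touching other rows. Raise the entries of row $j$ from $0$ to $3$, finishing each entry before starting the next. Before each unit change, bring the first $j-1$ rows to the constant that (d) demands. At the end, bring them to $3$. So executions exist for every $m$.

\emph{Suppose $\mathcal T$ accepts $(v,v)$ with $v=a_1\cdots a_n$.} Assume there is an execution with $m>n$. We claim the following for $j\in[0:n]$. Every nonempty stretch of the execution that takes the first $j$ rows from all $0$ to all $3$, or conversely, contains a structure with
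\[
W(x,x+1)=a_x\quad\text{for all }x\in[1:j].
\]
This is trivial for $j=0$. Let $j\ge1$. The rules for $W$ are symmetric in time, so we may assume that $W(j,j+1)$ goes from $0$ to $3$. Take the first moment at which it equals $a_j+1$, and the last earlier moment at which it equals $a_j-1$. The stretch strictly between them is nonempty, and there the entry equals $a_j$. Exactly one of the steps entering and leaving this stretch changes the entry from $1$ to $2$. By (d), the first $j-1$ rows are all $0$ at one end of the stretch and all $3$ at the other. The induction hypothesis, applied to this stretch, proves the claim.

For $j=n$ we obtain a legal structure with a path from $1$ to $n+1$ labeled $v$. Starting from $R_{q_0}(1,1)$, rule (c) gives $R_q(n+1,n+1)$ for an accepting $q$, contrary to (b). So there is no execution with $m>n$. Lemma~\ref{lem:prog} completes the reduction.
\end{IEEEproof}

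\begin{corollary}\label{cor:one}
For each $k\ge2$, whether $D_k(\A)<1$ is undecidable, even for TA with $k$ clocks, constants $0$ and $1$, one unobservable event, and $D_{k-1}(\A)=0$.
\end{corollary}
\begin{IEEEproof}
The $k$-cliques of a regular $2$-graph form a regular $k$-graph $H$. If cliques are unbounded, uniform distributions on them give $\pi(H)=1$. If the clique number is $c<\infty$, then $\pi(H)\le1-1/c$ by Proposition~\ref{prop:ms}, because the first two samples must be adjacent. Apply Theorem~\ref{th:clique} and Lemma~\ref{lem:real}.
\end{IEEEproof}

\begin{remark}
By Theorem~\ref{th:approx}, both $D_k>p$ and $D_k<1$ are recursively enumerable properties. Our reductions therefore show that $D_k\le p_k$ is $\Pi^0_1$-complete for $k\ge3$, and that $D_k<1$ is $\Sigma^0_1$-complete for $k\ge2$.
\end{remark}

\section{Conclusion}

The decidability result of \cite{DQY} for a discrete-time intruder extends to all rational bounds $D_2\le p$ for two randomly phased sensors. With three or more sensors, such bounds remain decidable for IRTA but not for general TA. Even with two sensors, one cannot decide whether a general TA admits a bound below $1$.

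Three questions remain. The bound $D_3\le p$ is decidable for $p<2/9$ and undecidable for $p=0.9702$, and we have not classified the values in between. We do not know whether $D_2<1$ is decidable for IRTA. Finally, our lower bounds use $k$ clocks and an unobservable event, and we have not shown that these resources are necessary.

\begin{thebibliography}{99}

\bibitem{AD94} R. Alur and D. L. Dill, ``A theory of timed automata,'' \emph{Theoretical Computer Science}, vol. 126, pp. 183--235, 1994.

\bibitem{Cassez} F. Cassez, ``The dark side of timed opacity,'' in \emph{Proc. ISA}, 2009, pp. 21--30.

\bibitem{An} J. An, Q. Gao, L. Wang, N. Zhan, and I. Hasuo, ``The opacity of timed automata,'' in \emph{Proc. FM}, 2024, pp. 620--637.

\bibitem{Bright} \'E. Andr\'e, S. D\'epernet, and E. Lefaucheux, ``The bright side of timed opacity,'' in \emph{Proc. ICFEM}, 2024, pp. 51--69; extended version, arXiv:2408.12240.

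\bibitem{DQY} W. Deng, D. Qiu, and J. Yang, ``New insights into the decidability of opacity in timed automata,'' arXiv:2504.00625, 2025.

\bibitem{Buffered} \'E. Andr\'e, S. D\'epernet, and E. Lefaucheux, ``Buffered control for opacity in timed automata,'' in \emph{Proc. CONCUR}, 2026; arXiv:2606.28170.

\bibitem{BMS} B. B\'erard, J. Mullins, and M. Sassolas, ``Quantifying opacity,'' \emph{Mathematical Structures in Computer Science}, vol. 25, pp. 361--403, 2015.

\bibitem{MS} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canadian Journal of Mathematics}, vol. 17, pp. 533--540, 1965.

\bibitem{FR} P. Frankl and V. R\"odl, ``Hypergraphs do not jump,'' \emph{Combinatorica}, vol. 4, pp. 149--159, 1984.

\bibitem{LP} X. Liu and O. Pikhurko, ``Intervals of hypergraph Tur\'an densities,'' arXiv:2605.25914, 2026.

\bibitem{HN} H. Hatami and S. Norine, ``Undecidability of linear inequalities in graph homomorphism densities,'' \emph{Journal of the American Mathematical Society}, vol. 24, pp. 547--565, 2011.

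\bibitem{LL} H. Li and X. Liu, ``Turing universality, computability, and incompleteness in hypergraph Tur\'an theory,'' arXiv:2609.04295, 2026.

\bibitem{Rubin} S. Rubin, ``Automata presenting structures: a survey of the finite string case,'' \emph{Bulletin of Symbolic Logic}, vol. 14, pp. 169--209, 2008.

\bibitem{KL} D. Kuske and M. Lohrey, ``Some natural decision problems in automatic graphs,'' \emph{Journal of Symbolic Logic}, vol. 75, pp. 678--710, 2010.

\bibitem{Color} ``Undecidability of colorability for automatic graphs and its consequences for separability problems,'' preprint, arXiv:2612.50703.

\bibitem{IRTA} P. V. Suman, P. K. Pandya, S. N. Krishna, and L. Manasa, ``Timed automata with integer resets: language inclusion and expressiveness,'' in \emph{Proc. FORMATS}, 2008, pp. 78--92.

\bibitem{HMP} T. A. Henzinger, Z. Manna, and A. Pnueli, ``What good are digital clocks?'' in \emph{Proc. ICALP}, 1992, pp. 545--558.

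\bibitem{ACT} K. Altisen, F. Cassez, and S. Tripakis, ``Monitoring and fault-diagnosis with digital clocks,'' in \emph{Proc. ACSD}, 2006, pp. 101--110.

\bibitem{Bennett} C. H. Bennett, ``Logical reversibility of computation,'' \emph{IBM Journal of Research and Development}, vol. 17, pp. 525--532, 1973.

\bibitem{GKP} R. L. Graham, D. E. Knuth, and O. Patashnik, \emph{Concrete Mathematics}, 2nd ed. Addison-Wesley, 1994.

\bibitem{Post} E. L. Post, ``A variant of a recursively unsolvable problem,'' \emph{Bulletin of the American Mathematical Society}, vol. 52, pp. 264--268, 1946.

\end{thebibliography}
\end{document}
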